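# Two Discount Factors Characterize Hamiltonian Cycles: A Short Proof of Feinberg's Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

A directed graph with $N$ vertices defines a Markov Decision Process in which each visit to the initial vertex earns a unit reward. Feinberg (2000) proved that a randomized stationary policy follows a Hamiltonian cycle if and only if its discounted reward equals $(1-\beta^N)^{-1}$ for $2N-1$ distinct discount factors $\beta\in(0,1)$, and that one factor is enough for a deterministic policy. We give a short proof of this theorem, based on the first return time and the equality case of Jensen's inequality. The proof shows that any two distinct discount factors in $(0,1)$ suffice for stationary policies, and in general two cannot be replaced by one. We also recover Feinberg's NP-hardness results and reduce the size of his bilinear program for the Hamiltonian Cycle Problem.

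*AMS subject classification.* Primary: 90C40. Secondary: 05C45, 60J10.

*Key words.* Markov decision process, discount factor, return time, Jensen's inequality, Hamiltonian cycle.

## 1. Introduction

When a discrete problem is embedded in a stochastic control problem, randomization creates solutions that may have no combinatorial meaning. One therefore looks for constraints that only the combinatorial solutions satisfy. This paper deals with such constraints for the Hamiltonian Cycle Problem (HCP). The problem asks whether a directed graph has a Hamiltonian Cycle (HC), that is, a cycle passing through each of its $N$ vertices exactly once.

Filar and Krass (1994) embedded the HCP in a perturbed Markov Decision Process (MDP) with average rewards. Feinberg (2000) found a discounted embedding that needs no perturbation. His main result, Theorem 4.3 of that paper, singles out HCs among deterministic policies by one equation, and among randomized stationary policies by $2N-1$ equations with distinct discount factors. His proof writes the reward as a rational function of the discount factor and counts the roots of a polynomial of degree at most $2N-1$. It then recovers the return probabilities as Taylor coefficients and excludes randomization by a counting argument. The polytope defined by a single discount factor was later studied by Ejov, Filar, Haythorpe and Nguyen (2009) and by Eshragh, Filar, Kalinowski and Mohammadian (2018).

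Return times are an established tool in this area; see Borkar, Ejov and Filar (2004) and Litvak and Ejov (2009). The argument closest to ours appears in Grand-Clément (2026), in a proof that robust policy evaluation is NP-hard. There, equality in Jensen's inequality forces the return time to equal $N$, and an HC is extracted from a decomposition into permutation matrices. That argument concerns doubly stochastic matrices, for which this decomposition exists and the mean return time is at most $N$. Both properties can fail for the stationary policies in Feinberg's theorem.

In this paper we use Jensen's inequality to compare two discount factors with each other, so no information on the mean return time is needed. Let $\tau$ be the time of the first return to the initial state. The proof has three steps:

(a) Feinberg's equation says that $E\beta^\tau=\beta^N$;

(b) two such equations give equality in Jensen's inequality, so $\tau=N$;

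(c) if $\tau=N$, then any transition other than the next step along a fixed return path would create a return path of another length.

This gives the full theorem without matrix inversion, root counting or Taylor coefficients. It also replaces $2N-1$ by $2$, which appears to be new. Step (a) is the classical renewal identity. Step (c) takes the place of Lemma 4.2 in Feinberg (2000), whose proof also compares returns of different lengths.

Section 2 defines the model and carries out step (a). Section 3 proves the theorem. Section 4 contains two applications, which are not needed for the proof.

## 2. Deterministic MDPs and Return Times

Consider a directed graph with vertex set $I=\{1,\dots,N\}$, in which each vertex $i$ has a nonempty set $A(i)$ of successors. Loops are allowed. The associated MDP has state space $I$, and action $j\in A(i)$ moves the process from $i$ to $j$. The process starts at $i_0=1$.

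A *stationary* policy $\phi$ assigns to each state $i$ a probability distribution $\phi(\cdot|i)$ concentrated on $A(i)$. It is *deterministic* if each of these distributions is a point mass. Under a stationary policy, the states $i_0,i_1,\dots$ form a Markov chain with transition probabilities $\phi(j|i)$. We write $P$ and $E$ for its law and expectation. A policy is *Hamiltonian* if, almost surely, each block $i_{nN},\dots,i_{(n+1)N}$, $n\ge0$, is an HC.

The reward $r$ is $1$ in state $1$ and $0$ elsewhere. For $\beta\in(0,1)$, the expected discounted reward is

$$W(\phi,\beta)=E\sum_{n=0}^\infty\beta^n\mathbf 1\{i_n=1\}.$$

This is $W(1,\phi,\beta,r)$ in Feinberg's notation. The equation of interest is

$$W(\phi,\beta)=(1-\beta^N)^{-1}.\tag{2.1}$$

Let $\phi$ be stationary and let $\tau=\inf\{n\ge1: i_n=1\}$, with $\inf\emptyset=\infty$ and $\beta^\infty=0$. The process earns $1$ at time $0$ and nothing more before time $\tau$. If $\tau<\infty$, it then starts afresh from state $1$. By the Markov property,

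$$W(\phi,\beta)=1+E[\beta^\tau]\,W(\phi,\beta).$$

Since $W(\phi,\beta)$ is finite and $E\beta^\tau\le\beta<1$, we get $W(\phi,\beta)=(1-E\beta^\tau)^{-1}$. Thus, for a stationary policy, (2.1) is equivalent to

$$E\beta^\tau=\beta^N.\tag{2.2}$$

## 3. Discounted Rewards and HCs

**Lemma 3.1.** *If $\phi$ is stationary and $\tau=N$ almost surely, then $\phi$ is deterministic and Hamiltonian.*

**Proof.** Call a path of positive length an *excursion* if it starts and ends at $1$, avoids $1$ in between, and uses only transitions of positive probability. The chain begins with any given excursion with positive probability, and $\tau$ is then its length. So the assumption implies that excursions exist and that all of them have length $N$.

Fix an excursion $v_0,\dots,v_N$. For $0\le a<N$ and $1\le b\le N$,

$$\phi(v_b|v_a)>0\quad\Longrightarrow\quad b=a+1,\tag{3.1}$$

because $v_0,\dots,v_a,v_b,\dots,v_N$ is then an excursion of length $a+1+N-b$.

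If $v_b=v_c$ with $1\le b,c\le N$, then $\phi(v_b|v_{c-1})>0$, and (3.1) gives $b=c$. Hence $v_1,\dots,v_N$ are distinct and exhaust $I$. Now (3.1) says that the only possible move from $v_a$ is to $v_{a+1}$. So $\phi$ is deterministic and repeats the HC $v_0,\dots,v_N$ forever. ■

The equivalence of (i)–(iv) below is Theorem 4.3 in Feinberg (2000). Statement (v) is the strengthening.

**Theorem 3.2.** *For a policy $\phi$ in the MDP of Section 2, statements (i)–(v) are equivalent:*

*(i) $\phi$ is deterministic and Hamiltonian;*

*(ii) $\phi$ is stationary and Hamiltonian;*

*(iii) $\phi$ is deterministic and satisfies (2.1) for some $\beta\in(0,1)$;*

*(iv) $\phi$ is stationary and satisfies (2.1) for $2N-1$ distinct values of $\beta\in(0,1)$;*

*(v) $\phi$ is stationary and satisfies (2.1) for two distinct values of $\beta\in(0,1)$.*

*When they hold, (2.1) is true for every $\beta\in(0,1)$.*

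**Proof.** In each statement $\phi$ is stationary. We show that each is then equivalent to the condition $\tau=N$ a.s. This condition gives (i) and (ii) by Lemma 3.1. It also gives (2.2) for every $\beta$, and hence (iii)–(v) and the last assertion.

Conversely, (i) and (ii) give $\tau=N$ a.s. by the definition of a Hamiltonian policy. Under (iii), $\tau$ is a constant, possibly infinite. So (2.2) reads $\beta^\tau=\beta^N$, and $\tau=N$.

Under (v), write the two discount factors as $\beta$ and $\beta^s$ with $s>1$, and put $X=\beta^\tau$. Applying (2.2) to both factors gives

$$E[X^s]=\beta^{sN}=(EX)^s.$$

The function $x^s$ is strictly convex on $[0,1]$, so this equality in Jensen's inequality forces $X=EX=\beta^N$ a.s. Thus $\tau=N$ a.s.

Finally, (iv) implies (v) if $N\ge2$, while $\tau=1$ always holds if $N=1$. ■

One discount factor is not enough in (v). This is known from the non-Hamiltonian extreme points described by Ejov et al. (2009). For a small example, take $N=3$, $A(1)=A(3)=\{2\}$ and $A(2)=\{1,3\}$. This graph has no HC. If $\phi(1|2)=p$, then

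$$E\beta^\tau=\frac{p\beta^2}{1-(1-p)\beta^2}.$$

For any $\beta\in(0,1)$, the choice $p=(\beta-\beta^3)/(1-\beta^3)\in(0,1)$ makes this equal to $\beta^3$, so (2.1) holds.

## 4. Constrained MDPs and the HCP

A *weighted discounted* criterion is a linear combination of expected discounted rewards with different discount factors. A policy is *feasible* for a constrained problem if each of finitely many given criteria meets a given lower bound. We use the fact that the HCP for directed graphs is NP-complete (Karp 1972).

**Corollary 4.1.** *For finite MDPs with rational data written in binary, it is NP-hard to decide the existence of*

*(i) a feasible deterministic policy under discounted constraints with discount factor $1/2$;*

*(ii) a feasible stationary policy under weighted discounted constraints with discount factors $1/2$ and $1/4$;*

*(iii) a feasible deterministic policy under constraints as in (ii).*

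**Proof.** A graph in which some vertex has no successor has no HC, so it suffices to consider the graphs of Section 2. For (i), impose (2.1) with $\beta=1/2$. For (ii) and (iii), impose it with $\beta=1/2$ and $\beta=1/4$. Each equation is a pair of lower bounds, on $W$ and on $-W$, whose constants have $O(N)$ bits. By Theorem 3.2, a feasible policy of the required type exists exactly when the graph has an HC. ■

These are Feinberg's three hardness results, with two discount factors in (ii) in place of $2N-1$. Hardness with two discount factors is itself known: Bahmani, Paul, Schewe, Tasdighi Kalat and Trivedi (2026) obtained it from 3-SAT, even for a single weighted criterion.

Theorem 3.2 also shortens the bilinear program (5.6)–(5.9) in Feinberg (2000), from $2N-1$ variables per arc to two. Fix distinct $\alpha,\beta\in(0,1)$. To each arc $(i,j)$ attach variables $x_{i,j},y_{i,j}\ge0$, and write $x_i=\sum_{j\in A(i)}x_{i,j}$ and $y_i=\sum_{j\in A(i)}y_{i,j}$. Consider the constraints

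$$x_i-\alpha\sum_{j:\,i\in A(j)}x_{j,i}\;=\;y_i-\beta\sum_{j:\,i\in A(j)}y_{j,i}\;=\;\mathbf 1\{i=1\},\qquad i\in I,\tag{4.1}$$

$$x_1=(1-\alpha^N)^{-1},\qquad y_1=(1-\beta^N)^{-1},\tag{4.2}$$

$$x_{i,j}\,y_i=y_{i,j}\,x_i,\qquad i\in I,\ j\in A(i).\tag{4.3}$$

**Corollary 4.2.** *System (4.1)–(4.3) has a nonnegative solution if and only if the graph has an HC. For every such solution, the arcs with $x_{i,j}>0$ form an HC.*

**Proof.** Given a solution, set $\phi(j|i)=(x_{i,j}+y_{i,j})/(x_i+y_i)$ if $x_i+y_i>0$, and choose $\phi(\cdot|i)$ arbitrarily otherwise. By (4.3) and nonnegativity,

$$x_{i,j}=x_i\,\phi(j|i),\qquad y_{i,j}=y_i\,\phi(j|i).\tag{4.4}$$

Substituting (4.4) into (4.1) and iterating gives

$$x_i=\sum_{n=0}^\infty\alpha^nP\{i_n=i\},\qquad y_i=\sum_{n=0}^\infty\beta^nP\{i_n=i\},\tag{4.5}$$

since the remainders after $n$ iterations are at most $\alpha^n\sum_jx_j$ and $\beta^n\sum_jy_j$. In particular, $x_1=W(\phi,\alpha)$ and $y_1=W(\phi,\beta)$. By (4.2) and Theorem 3.2, $\phi$ is deterministic and Hamiltonian. Every $x_i$ is then positive by (4.5), so (4.4) shows that $x_{i,j}>0$ exactly on the arcs of its HC.

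Conversely, let $\phi$ be the deterministic policy that follows a given HC. Then (4.5) and (4.4) define a nonnegative solution of (4.1)–(4.3). ■
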